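# An Oracle Inequality for Label Noise SGD on Two-Layer Networks without Weight Decay or Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-independent generalization bounds for noisy gradient methods assume that the objective confines the parameters, through dissipativity or weight decay. We prove that in two-layer networks label noise supplies the confinement itself, and that it supplies the right amount for statistical estimation. Consider label noise SGD with constant step size $\eta$, noise variance $\delta$ and batch size $k$ on the unregularized squared loss in input dimension $d$, and put $\lambda=\eta\delta/(kd)$. We treat ReLU networks on symmetric inputs and leaky ReLU networks with biases, at any width, starting from networks that may have memorized the sample. The expected squared norm of the parameters contracts to $O(1/\lambda)$ and stays there, which bounds the generalization error at all times. For $\lambda\asymp\sqrt{\log n/n}$, the iterates satisfy on average an oracle inequality against the best $\ell_1$-bounded readout of their own hidden units. If some hidden units keep their directions and these cover the sphere, the excess risk on noisy data is $O(\sqrt{\log n/n})$ for every target of finite variation norm, however long training continues.

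## 1 INTRODUCTION

A generalization bound that does not deteriorate with training time must identify something that keeps the algorithm from memorizing the sample. For stochastic gradient Langevin dynamics (SGLD) and its continuous version, this is isotropic noise combined with a dissipative objective, weight decay or a bounded domain [10, 11, 13, 26].

Huh and Rebeschini [15] asked what happens when the noise is added to the labels instead. They stated a time-independent bound under uniform dissipativity and left weaker conditions as an open problem. Uniform dissipativity forces the loss to be strongly convex (Section 5.1), and then gradient methods generalize without any noise. Their underlying question therefore remains: *can label noise itself make a non-convex model generalize at all times?*

Work on implicit bias suggests that it can. For smooth models and weak noise, label noise penalizes the trace of the Hessian [3, 8, 16]. This gives sparse recovery in quadratically parametrized linear regression [12, 16, 19]. Recent papers prove weight shrinkage in two-layer linear networks [25], recovery in noiseless matrix sensing for sufficiently small steps [20], and a benefit of label flipping in a signal-plus-noise classification model [14]. For ReLU networks, Cornacchia et al. [7] show that misclassified examples shrink the weights, and Wu and Su [23] and Wen et al. [22] show that certain flat interpolators generalize. These results do not bound the risk along an arbitrarily long run of a ReLU network on noisy data, where interpolation has to be avoided.

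### 1.1 Contributions

We analyze the discrete algorithm directly, without assuming dissipativity, smoothness or mixing.

* **Label noise creates dissipativity** (Theorem 1). The parameter norm obeys the same bound as under weight decay of strength $\lambda$.
* **Time-independent generalization** (Theorem 2). The resulting bound is independent of the width. It holds for data-dependent initializations, so the algorithm unlearns a memorized sample.
* **An oracle inequality** (Theorem 3 and Corollary 1). This is the main result. The norm adapts to the target instead of staying at its worst-case level $1/\lambda$, the noise in the observed labels is not fitted, and the excess risk has the classical rate of $\ell_1$-penalized least squares.

The main new tool is a non-asymptotic lower bound on the fluctuations that label noise induces in the predictions (Lemma 3). It holds at every parameter of sufficiently large norm, whatever the training loss, and it tolerates the kinks of the activation.

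Section 2 gives the setting and Section 3 the results. Section 4 states the lemmas behind them. Section 5 compares label noise with no noise and with isotropic noise, and Section 6 concludes. The appendices contain the complete proofs.

## 2 SETUP AND PRELIMINARIES

The sample $S$ consists of $n$ independent pairs $(x_i,y_i)$ from a law $P$ on $\mathbb R^d\times[-1,1]$, with $d\ge2$. The regression function is $f^*(x)=\mathbb E[y\mid x]$. We write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. A function is identified with its vector of values on the sample.

The model is
$$f(\theta,x)=\sum_{j=1}^m a_j\,\varphi(w_j\cdot x),\qquad \varphi(z)=\max\{z,bz\},\qquad \theta=(a_j,w_j)_{j\le m}.$$
We set $\varphi'(z)=1$ for $z>0$ and $\varphi'(z)=b$ otherwise, and write $\hat w=w/|w|$.

Each hidden unit is either *free* or *anchored*. A free unit trains all its weights. An anchored unit trains $a_j$ and the length of $w_j$, but keeps its initial direction. Accordingly, $\nabla f$ has components
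$$\partial_{a_j}f=\varphi(w_j\cdot x),\qquad \nabla_{w_j}f=a_j\varphi'(w_j\cdot x)\Pi_jx,$$
where $\Pi_j=I$ for a free unit and $\Pi_j$ projects onto the initial direction for an anchored unit. In the standard network all units are free. Only Corollary 1 requires anchored units.

### 2.1 Generalization Error and Excess Risk

Let $[z]$ be $z$ clipped to $[-1,1]$. Clipping is used for evaluation only. Define
$$\mathrm{gen}(\theta)=\tfrac12\mathbb E_P\big([f(\theta,x)]-y\big)^2-\tfrac12\big\|[f(\theta,\cdot)]-y\big\|^2,\qquad \mathcal E(\theta)=\mathbb E_P\big([f(\theta,x)]-f^*(x)\big)^2 .$$

### 2.2 Label Noise Stochastic Gradient Descent

Each step draws a uniform subset $B_t\subset[n]$ of size $k$ and fresh i.i.d. noises $\xi_{t,i}$, independent of the batch. It then computes
$$\tilde\theta_{t+1}=\theta_t-\frac\eta k\sum_{i\in B_t}\big(f(\theta_t,x_i)-y_i-\xi_{t,i}\big)\nabla f(\theta_t,x_i).\tag{1}$$
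A fixed step size can be unstable on this quartic loss once $\eta|\theta|^2$ is of order one. We therefore add a safeguard: $\theta_{t+1}=\tilde\theta_{t+1}$ if $|\tilde\theta_{t+1}|\le R$, and $\theta_{t+1}=\tilde\theta_{t+1}/2$ otherwise. Let $\nu_t$ count the halvings in the first $t$ steps. Remark 1 shows that the safeguard is not the source of our bounds.

With $\delta=\mathbb E\xi^2$, the *temperature* and the *effective regularization* are
$$T=\frac{\eta\delta}{k},\qquad \lambda=\frac Td .$$

### 2.3 Assumptions

Fix $\Lambda\ge1$. The positive constants $c,C$ depend only on $\Lambda$ and may change from line to line. The small constant $\omega=\omega(\Lambda)$ is fixed in the proof of Lemma 4.

**A1 (inputs).** We have $|x|\le1$. For every unit vector $u$ and every $z>0$,
$$\mathbb E(u\cdot x)^2\le\Lambda^2/d,\qquad P\big(|u\cdot x|\le z/\sqrt d\big)\le\Lambda z.$$

**A2 (activation).** Either $b=0$ and $x$ has the same law as $-x$, or $1/5\le b<1$.

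**A3 (noise).** $\mathbb E\xi=0$, $\mathbb E\xi^4\le\Lambda\delta^2$ and $|\xi|\le1/(4\eta)$.

**A4 (step size and initialization).** We have $\lambda\le d^{-9/2}$ and $1/\lambda\le R^2\le\omega/\eta$. The initial point satisfies $|\theta_0|\le R$ and $\iota:=\min_j(|w_j|-|a_j|)>0$.

The uniform laws on the sphere and the ball satisfy A1 with a universal $\Lambda$. So does $x=(x',d^{-1/2})/\sqrt2$ with $x'$ uniform in the unit ball of $\mathbb R^{d-1}$. The leaky case thus includes networks with biases. A3 covers random signs and truncated Gaussians.

Call $\theta$ *balanced* if $|a_j|<|w_j|$ for all $j$. Every network function has a balanced parametrization, obtained by rescaling its units.

## 3 MAIN RESULTS

Assume A1 and A2, let $p\in(0,1)$, and let $n\ge Cd^3\log(n/p)$. All statements in this section hold on one event of probability at least $1-p$ over $S$. On that event they hold for all widths, all choices of anchored units, and all algorithm parameters and initializations satisfying A3 and A4. In particular, $\theta_0$ may depend on $S$. Expectations are over the algorithm.

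### 3.1 Dissipativity Created by Label Noise

**Theorem 1 (Moment bound).** For every $t\ge0$,
$$\mathbb E|\theta_t|^2\le C\Big(e^{-c\lambda\eta t}|\theta_0|^2+\frac1\lambda\Big),\qquad \mathbb E\nu_t\le \frac{C\,(|\theta_0|^2+1/\lambda+\eta t)}{R^2}.$$

For comparison, gradient flow with weight decay $\lambda$ satisfies $\frac{d}{dt}|\theta|^2\le1-2\lambda|\theta|^2$, which gives a bound of the same form.

**Remark 1 (Role of the safeguard).** Fix $\lambda$, $k$ and $\theta_0$, take $R^2=\omega/\eta$, and let $\eta\to0$. With probability tending to one, no halving occurs during $o(\eta^{-2})$ steps. The bounds below take effect after $O(\eta^{-1}\log(1/\eta))$ steps, while the algorithm is still the unmodified recursion (1).

### 3.2 Generalization Error Bounds

**Theorem 2 (Time-independent generalization).** For every $t\ge0$,
$$\mathbb E|\mathrm{gen}(\theta_t)|\le\frac C{\sqrt n}\Big(e^{-c\lambda\eta t}|\theta_0|^2+\frac1\lambda+\sqrt{\log(2/p)}\Big).$$

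**Remark 2 (Dimension dependence).** With $\lambda=d^{-9/2}$ and $p$ fixed, the long-run bound is $O(d^{9/2}/\sqrt n)$. Here $d$ is the input dimension. The number of parameters does not appear.

### 3.3 The Oracle Inequality

A small generalization error could also result from a predictor that the noise has destroyed. The next theorem bounds the risk itself. Define
$$\mathcal A_t(K)=\min_{|a'|_1\le K}\ \frac1t\sum_{s<t}\Big\|f^*-\sum_{j=1}^ma'_j\,\varphi(\hat w_j(s)\cdot x)\Big\|^2 .$$
This is the approximation error of the best fixed readout, chosen in hindsight, of the hidden units that the run produces.

**Theorem 3 (Oracle inequality).** Suppose $\lambda\ge C\sqrt{\log(n/p)/n}$. For every $K\ge0$ and every
$$t\ge t_*:=\frac{|\theta_0|^2+1/\lambda+\log(2R/\iota)}{\lambda\eta},$$
we have
$$\frac1t\sum_{s<t}\mathbb E\Big[\mathcal E(\theta_s)+\lambda|\theta_s|^2\Big]\le C\Big(\mathbb E\mathcal A_t(K)+\lambda(1+K)+d^9\lambda^2\Big).$$

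The left side concerns a uniformly chosen iterate, so the predictors need not be averaged. Anchored units turn the theorem into an a priori guarantee.

**Corollary 1 (Nonparametric rate).** Let $f^*(x)=\int\varphi(u\cdot x)\,\mu(du)$, where $\mu$ is a signed measure on the unit sphere of total variation at most $K$. Take $\lambda=C\sqrt{\log(n/p)/n}$, and suppose that the anchored directions form a $\lambda$-net of the sphere. Then, for any number of free units and all $t\ge t_*$,
$$\frac1t\sum_{s<t}\mathbb E\,\mathcal E(\theta_s)\le C\Big((1+K)\sqrt{\frac{\log(n/p)}n}+\frac{d^9\log(n/p)}n\Big).$$

The algorithm does not know $K$. The anchored units can be added to any network with $a_j=0$ and very small $|w_j|$, since $t_*$ depends only logarithmically on $\iota$. A net has size exponential in $d$, which affects computation but not the risk bound.

**Remark 3 (Sample size dependence).** For large $n$, an admissible choice is
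$$k=1,\qquad \delta=d/\omega,\qquad \eta=\omega\lambda\asymp\sqrt{\log n/n},\qquad R^2=1/\lambda .$$
The noise variance then does not grow with $n$. The worst-case squared norm $1/\lambda$ is nearly $\sqrt n$, whereas Theorem 3 gives an average squared norm of $O(1+K+d^9\lambda)$ whenever $\mathbb E\mathcal A_t(K)\le K\lambda$. The rate $n^{-1/2}$ is the classical one for explicit norm regularization [1]. For the corresponding ReLU class on the ball, the minimax exponent is $(d+3)/(2d+3)$, which tends to $1/2$ as $d$ grows [18].

## 4 PROOF SCHEMES

Write $F(\theta)=(f(\theta,x_i))_i$ and $r=F-y$. Let $J(\theta)$ be the linear map $v\mapsto(\nabla f(\theta,x_i)\cdot v)_i$. Then $J^*u=\frac1n\sum_iu_i\nabla f(\theta,x_i)$ and $\|J\|_{\rm HS}^2=\frac1n\sum_i|\nabla f(\theta,x_i)|^2$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $J^*J$, padded with zeros.

The idea is as follows. By homogeneity, $|\theta|^2$ drifts at a rate close to $-4\langle r,F\rangle+T\sum_i\kappa_i$, so the direct effect of the noise is to increase the norm. But a mode that relaxes before the Jacobian changes contributes about $T\kappa_i/2$ to $\|r\|^2$, and hence $-2T\kappa_i$ to the drift. The norm therefore decreases when such modes carry more than half of the trace.

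The homogeneity identities are standard [9, 24]. The Ornstein–Uhlenbeck picture of the fluctuations comes from [3, 8], and linearization at large norm from [6]. Our task is to make the balance rigorous at arbitrary parameters of a non-smooth network.

### 4.1 Proof Scheme for Dissipativity

Put $\beta=1/(8\Lambda^4)$ if $b=0$, and $\beta=0$ otherwise. Split $J=(J_a,J_w)$ by layer, and define
$$V=(1+\beta)\sum_ja_j^2+(1-\beta)\sum_j|w_j|^2,\qquad H=(1+\beta)\|J_a\|^2_{\rm HS}+(1-\beta)\|J_w\|_{\rm HS}^2,$$
$$N=\sum_{j\text{ free}}a_j^2+\frac1d\sum_j|w_j|^2 .$$
For balanced $\theta$ we have $|\theta|^2/(2d)\le N\le|\theta|^2$, and so $\lambda|\theta|^2\le2TN$. The comparison between $N$ and the trace also appears in [23]. For $\varepsilon\in\mathbb R^n$, let
$$\alpha(\varepsilon)=\sup_w\Big|\frac1n\sum_i\varepsilon_i\varphi'(w\cdot x_i)x_i\Big| .$$
The constants in the conclusions of Lemmas 1–3 do not depend on $\omega$.

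**Lemma 1 (Regular samples).** There is $\gamma=\gamma(\Lambda)\in(0,1]$ such that the following hold with probability at least $1-p$, provided $n\ge Cd^3\log(n/p)/\omega$.

(a) For all $\theta$, both $|\mathrm{gen}(\theta)|$ and $\mathcal E(\theta)-\|F(\theta)-f^*\|^2$ are at most $C(|\theta|^2+\sqrt{\log(2/p)})/\sqrt n$.

(b) $\alpha(y-f^*)\le C\sqrt{\log(n/p)/n}$.

(c) $\|\varphi(u\cdot x)\|^2\le C/d$ for all unit $u$. For all balanced $\theta$,
$$\|J\|^2_{\rm HS}\le CN,\qquad 2\sum_{i\le d+1}\kappa_i\ge H+\gamma N .$$

(d) Let $\theta$ be balanced and let $\theta'$ have the same anchored directions. If $|\theta'-\theta|^2\le\omega^2N(\theta)/d^5$, then $\|J(\theta')-J(\theta)\|_{\rm HS}^2\le C\omega N(\theta)/d^2$.

From now on fix such a sample. Call $h\in\mathbb R^n$ *admissible* if $\|h\|\le1$ and $\varepsilon=y-h$ satisfies $\alpha(\varepsilon)\le\omega\lambda$. The vector $h=y$ is always admissible, and $h=f^*$ is admissible in the setting of Theorem 3. Put $g_s=F(\theta_s)-h$, so that $r_s=g_s-\varepsilon$. We write $\mathbb E_s$ for expectation given the first $s$ steps.

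**Lemma 2 (One step).** All iterates are balanced, lie in the ball of radius $R$, and keep their anchored directions. At step $s$, let $v_j=\frac1k\sum_{i\in B_s}(r_{s,i}-\xi_{s,i})\varphi(\hat w_j\cdot x_i)$. Then $\eta|v_j|\le1/2$ and
$$|\tilde w_j|\pm\tilde a_j\ge(|w_j|\pm a_j)(1\mp\eta v_j).\tag{2}$$
For admissible $h$,
$$\mathbb E_sV(\tilde\theta_{s+1})-V(\theta_s)\le\eta\Big[-4\|g_s\|^2-4\langle g_s,h\rangle+TH(\theta_s)+C\omega\big(\|g_s\|^2+TN(\theta_s)\big)\Big].\tag{3}$$

We cut the trajectory into *blocks*. Relabel the first point of a block as $\theta_0$, and let $N,H,J$ denote the values there. Set $\Gamma=4(d+1)/\gamma$ and $N_*=d^7T/\omega^3$.

* If $N<N_*$, the block is a single step, and we put $\ell=\sigma=1$.
* If $N\ge N_*$, its planned length is $\ell=\lceil\Gamma/(\eta N)\rceil$ and its actual length is
$$\sigma=\ell\wedge\min\big\{s\ge1:\ |\tilde\theta_s|>R\ \text{ or }\ |\tilde\theta_s-\theta_0|^2>\omega^2N/d^5\big\}.$$

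In both cases define
$$\tau=\eta\ell,\qquad Q=\mathbb E\sum_{s<\sigma}\eta\|g_s\|^2,\qquad M=Q+TN\tau,\qquad \pi_R=\mathbb P(|\tilde\theta_\sigma|>R).$$

**Lemma 3 (Fluctuation lower bound).** If $N\ge N_*$ and $h$ is admissible, then
$$4Q\ge T\tau\big(H+\gamma N/2\big)-C\sqrt\omega\,\big(M+R^2\pi_R\big).$$

The lemma says that the first term of (3), summed over a block, outweighs the term $TH$.

**Lemma 4 (Drift over a block).** For a sufficiently small $\omega=\omega(\Lambda)$, every block and every admissible $h$ satisfy
$$\mathbb EV(\theta_\sigma)+\frac{R^2}4\pi_R\le V(\theta_0)-cM+\mathbb E\sum_{s<\sigma}\eta\big(Cd^9\lambda^2-4\langle g_s,h\rangle\big).$$

Taking $h=y$ and chaining the blocks gives the moment bound. Theorem 2 then follows from Lemma 1(a).

### 4.2 Proof Scheme for the Oracle Inequality

Summing Lemma 4 over the blocks gives a bound on time averages.

**Lemma 5 (Time averages).** For admissible $h$ and all $t$,
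$$c\sum_{s<t}\eta\,\mathbb E\big(\|g_s\|^2+\lambda|\theta_s|^2\big)+\frac{R^2}4\mathbb E\nu_t\le\sum_{s<t}\eta\big(Cd^9\lambda^2-4\,\mathbb E\langle g_s,h\rangle\big)+C\Big(|\theta_0|^2+\frac1\lambda\Big).$$

For $h=f^*$, it remains to control the correlation $\langle g_s,f^*\rangle$. By (2), a unit that stayed correlated with the residual would grow exponentially. Related multiplicative arguments are used for diagonal linear networks in [12, 19] and for particle methods in [5].

**Lemma 6 (Residual correlations).** For $t\ge t_*$,
$$\mathbb E\max_{j\le m}\Big|\frac1t\sum_{s<t}\big\langle r_s,\varphi(\hat w_j(s)\cdot x)\big\rangle\Big|\le C\lambda .$$

Lemmas 5 and 6 play the roles of the two optimality conditions of the Lasso, and together they give Theorem 3.

## 5 COMPARISON WITH SGD AND SGLD

### 5.1 Comparison of Settings

| Result | Noise | Source of confinement | Long-run guarantee |
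|---|---|---|---|
| [10] | isotropic | dissipativity, assumed | generalization error $n^{-1/2}$, constant exponential in the number of parameters |
| [13] | isotropic, continuous time | weight decay or a box | generalization error $n^{-1/2}$, dimension-free |
| [15] | labels | uniform dissipativity, assumed | generalization error $n^{-2/3}$, as stated there |
| Here | labels | the noise itself | generalization error $n^{-1/2}$ at fixed $\lambda$; oracle inequality at rate $\sqrt{\log n/n}$; both width-free |

The rate in the third row is not comparable with ours. Dropping the non-negative noise term from the uniform dissipativity condition of [15], with constant $\alpha$, gives
$$\big(\nabla L(\theta)-\nabla L(\theta')\big)\cdot(\theta-\theta')\ge\tfrac\alpha2|\theta-\theta'|^2 .$$
This is strong convexity, which excludes the networks considered here. It also conflicts with the requirement in [15] that the smoothness constant be smaller than $\alpha/2$.

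### 5.2 The Role of Label Noise

**Proposition 1.** Assume A1 and A2, and let all units be free.

(i) Let the labels be uniform signs independent of the inputs, and let $m\ge n$. Almost surely there is a balanced $\theta_0$ from which SGD without label noise has $\mathrm{gen}(\theta_t)\ge1/2$ for all $t$ and all step sizes.

(ii) Replace the label noise by isotropic Gaussian noise of covariance $\eta T_{\rm iso}I$, with no confinement. Then
$$\frac{\mathbb E|\theta_t|^2}{\eta t}+\frac6t\sum_{s<t}\mathbb E\|r_s\|^2\ge m(d+1)T_{\rm iso}-2 .$$

From the starting point in (i), label noise SGD with $R\ge|\theta_0|$ obeys Theorems 1–3. By (ii), at a fixed isotropic temperature a wide network has either a diverging norm or a training error proportional to its width.

## 6 CONCLUSION

For the two-layer networks considered here, dissipativity is a consequence of label noise and need not be assumed. The noise acts as a norm penalty of strength $\eta\delta/(kd)$, in both the worst-case norm bound and the oracle inequality.

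The results have limits. The powers of $d$ are large and probably not sharp. A4 implies $\delta\ge kd/\omega$, so the injected noise must dominate the sampling noise. Without anchored units, Theorem 3 is relative to the features that the run finds, and we do not prove that these are good. We also do not cover deeper networks, or plain ReLU networks with biases, where flattest interpolators that memorize are known to exist [22].

# Supplementary Materials

## A Technical Backgrounds

Let $P_n$ be the empirical measure. Each of the following standard bounds holds with probability at least $1-p$, with a universal constant $C$.

**(F1)** [4, 21] For all sets $A$ in a class of VC dimension $v\ge1$, we have $P_n(A)\le2P(A)+Cv\log(n/p)/n$.

**(F2)** [2, 17] Let $\psi(z,x,y)$ be bounded by $4$ in absolute value and $4$-Lipschitz in $z$. Then
$$\big|(P_n-P)\psi(f(x),x,y)\big|\le C\big(K+\sqrt{\log(2/p)}\big)/\sqrt n$$
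for all networks $f$ with $\sum_j|a_j||w_j|\le K$, and for all linear functions $f$ of norm at most $K$.

**(F3)** [4] $\sup_u\big|(P_n-P)(1\{u\cdot x>0\}|x|^2)\big|\le C\sqrt{d\log(n/p)/n}$.

We also use the following inequality for independent centered vectors in a Euclidean space. It follows by expanding the fourth power.
$$\mathbb E\Big\|\sum_lU_l\Big\|^4\le3\Big(\sum_l\mathbb E\|U_l\|^2\Big)^2+\sum_l\mathbb E\|U_l\|^4 .\tag{4}$$

## B Missing Proofs

### B.1 Proof of Lemma 1

We apply each concentration bound with failure probability a small fixed multiple of $p$.

By (F2), the empirical means of $(u\cdot x)^2$, $\varphi(u\cdot x)^2$ and $|u\cdot x|$ are within $c'/d$ of their expectations, uniformly over unit $u$. Here $c'$ can be made as small as we wish by increasing the constant in the condition on $n$. In particular, $\|u\cdot x\|^2\le2\Lambda^2/d$.

Slabs have VC dimension $O(d)$, so (F1) and A1 give
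$$P_n\big(|u\cdot x|\le z/\sqrt d\big)\le2\Lambda z+\omega/d^2\qquad\text{for all unit }u\text{ and all }z\ge0.\tag{5}$$

*Part (a).* Apply (F2) to $\frac12([f]-y)^2$ and $([f]-f^*)^2$, with $K=2^l$ and failure probability proportional to $p2^{-l}$, for $l=0,1,\dots$. Then use $\sum_j|a_j||w_j|\le|\theta|^2$ and $|[f]-f^*|\le|f-f^*|$.

*Part (b).* Condition on the inputs. The variables $\varepsilon_i=y_i-f^*(x_i)$ are independent, centered and bounded by $2$. There are at most $(n+1)^d$ patterns $(\varphi'(w\cdot x_i))_i$. For a fixed pattern and a unit vector $u$, the sum $\frac1n\sum_i\varepsilon_i\varphi'(w\cdot x_i)\,u\cdot x_i$ is sub-Gaussian with variance proxy $C/(nd)$. A union bound over the patterns and over a $\frac12$-net of at most $5^d$ vectors $u$ gives (b).

*Part (c).* In an orthonormal basis of the parameter space, the non-zero columns of $J$ are among the following:

* $|w_j|\varphi(\hat w_j\cdot x)$, for the coordinate $a_j$;
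* $a_j\varphi'(w_j\cdot x)x^{(l)}$ with $l\le d$, for a free $w_j$;
* $a_j\varphi(\hat w_j\cdot x)$, for an anchored $w_j$.

The two upper bounds follow from $\|u\cdot x\|^2\le2\Lambda^2/d$, $|x|\le1$ and balancedness.

Let $U\subset\mathbb R^n$ be the space of affine functions of $x$, so that $\dim U\le d+1$. Ky Fan's maximum principle gives
$$\sum_{i\le d+1}\kappa_i\ge\sum_{\text{columns }q}\big(\|q\|^2-\operatorname{dist}(q,U)^2\big).\tag{6}$$

Suppose first that $b\ge1/5$. Every column has the form $q=\varphi'(w_j\cdot x)\phi(x)$ with $\phi$ linear. At every sample point,
$$\Big|q-\frac{2b}{1+b}\phi\Big|=\frac{1-b}{1+b}|q|\le\frac23|q| .$$
Hence (6) gives $2\sum_{i\le d+1}\kappa_i\ge\frac{10}9H$. By (5) with $z=1/(8\Lambda)$, we have $\|u\cdot x\|^2\ge c/d$ for all unit $u$. Summing over the coordinate vectors gives $P_n|x|^2\ge c$. Since $\varphi'\ge1/5$, it follows that $H\ge cN$, which proves the claim.

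Now suppose that $b=0$, and let $m_u=\mathbb E|u\cdot x|$. By A1, $m_u\ge1/(2\Lambda\sqrt d)$, and therefore $\mathbb E|x|^2\ge1/(4\Lambda^2)$. In (6), approximate $\varphi(u\cdot x)$ by $(u\cdot x+m_u)/2$, and approximate $\varphi'(u\cdot x)x^{(l)}$ by $x^{(l)}/2$. It then suffices to prove, for all unit $u$, that
$$(1-\beta)\|\varphi(u\cdot x)\|^2-\tfrac12\big\||u\cdot x|-m_u\big\|^2\ge\frac\gamma d,$$
$$(1+\beta)P_n\big(\varphi'(u\cdot x)|x|^2\big)-\tfrac12P_n|x|^2\ge\gamma .$$
The first inequality handles the $a$-columns, and also shows that the anchored $w$-columns contribute a non-negative amount. The second handles the free $w$-columns.

By symmetry, the population versions of the two left sides are
$$\tfrac12m_u^2-\tfrac\beta2\mathbb E(u\cdot x)^2\ge\frac1{16\Lambda^2d},\qquad \tfrac\beta2\mathbb E|x|^2\ge\frac1{64\Lambda^6}.$$
The uniform deviation bounds above and (F3) give both inequalities with $\gamma=1/(128\Lambda^6)$.

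*Part (d).* Let $\Delta=\theta'-\theta$, and let $\phi_j$ be the fraction of sample points at which $\varphi'(w_j'\cdot x)\ne\varphi'(w_j\cdot x)$. Then
$$\|J(\theta')-J(\theta)\|^2_{\rm HS}\le2|\Delta|^2+2\sum_ja_j^2\phi_j .$$
Anchored units have $\phi_j=0$. For a free unit, a change requires $|w_j\cdot x|\le|w_j'-w_j|$, so (5) gives
$$\phi_j\le2\Lambda\sqrt d\,\frac{|w_j'-w_j|}{|w_j|}+\frac\omega{d^2}.$$
Using $|a_j|\le|w_j|$ and the Cauchy–Schwarz inequality, we obtain
$$\|J(\theta')-J(\theta)\|^2_{\rm HS}\le2|\Delta|^2+4\Lambda\sqrt{dN}\,|\Delta|+2\omega N/d^2\le C\omega N/d^2 .\qquad\square$$

### B.2 Proof of Lemma 2

A4 implies $R\ge1$, $\eta\le\omega\lambda$ and $T\le1$. We always have $|\nabla f(\theta,x)|\le|\theta|$ and $|f(\theta,x)|\le|\theta|^2/2$.

Suppose that $\theta_s$ is balanced and $|\theta_s|\le R$. Then
$$\eta|r_{s,i}-\xi_{s,i}|\le\eta(R^2/2+1)+1/4\le1/2 .$$
Hence $\eta|v_j|\le1/2$ and $|\tilde\theta_{s+1}|\le3R/2$, so $|\theta_{s+1}|\le R$. Since $\varphi'(z)z=\varphi(z)$,
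$$\tilde a_j=a_j-\eta|w_j|v_j,\qquad |\tilde w_j|\ge\hat w_j\cdot\tilde w_j=|w_j|-\eta a_jv_j>0 .$$
This proves (2). By induction, balancedness and the anchored directions are preserved.

Write the update as
$$\tilde\theta_{s+1}=\theta_s-\eta J_s^*r_s+\chi_s+\zeta_s,\qquad \zeta_s=\frac\eta k\sum_{i\in B_s}\xi_{s,i}\nabla f(\theta_s,x_i),$$
where $J_s=J(\theta_s)$ and $\chi_s$ is the sampling error. The vectors $\chi_s$ and $\zeta_s$ are conditionally centered and uncorrelated, and $\zeta_s$ has covariance $\eta TJ_s^*J_s$. By Jensen's inequality,
$$\mathbb E_s|\chi_s|^2\le\mathbb E_s|\chi_s-\eta J_s^*r_s|^2\le\eta^2|\theta_s|^2\|r_s\|^2\le C\eta\omega\big(\|g_s\|^2+TN(\theta_s)\big).\tag{7}$$
The last step uses $\|r_s\|^2\le2\|g_s\|^2+8$, $\eta R^2\le\omega$ and $\eta\le\omega\lambda$.

The definition of $\alpha$ gives
$$|J(\theta)^*\varepsilon|\le\omega\lambda|\theta|,\qquad |\langle\varepsilon,F(\theta)\rangle|\le\omega\lambda|\theta|^2,\qquad|\langle\varepsilon,\varphi(u\cdot x)\rangle|\le\omega\lambda\quad(|u|=1).\tag{8}$$

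Each layer is one-homogeneous: $\sum_ja_j\partial_{a_j}f=\sum_jw_j\cdot\nabla_{w_j}f=f$. Expanding the quadratic form $V$ therefore gives
$$\mathbb E_sV(\tilde\theta_{s+1})-V(\theta_s)\le-4\eta\langle r_s,F(\theta_s)\rangle+\eta TH(\theta_s)+2\,\mathbb E_s|\chi_s-\eta J_s^*r_s|^2 .$$
Finally, $\langle r_s,F(\theta_s)\rangle=\|g_s\|^2+\langle g_s,h\rangle-\langle\varepsilon,F(\theta_s)\rangle$. Together with (7) and (8), this gives (3). $\square$

### B.3 Proof of Lemma 3

Since $\eta N\le1$, we have $\Gamma\le N\tau\le\Gamma+1\le Cd$. Since $N\ge N_*$, we also have $T\tau\le1$ for small $\omega$.

For $s\le\sigma$, put $\Delta_s=\tilde\theta_s-\theta_0$, with $\Delta_0=0$. For $s<\sigma$, no halving has occurred and $N(\theta_s)\le4N$. For such $s$, Lemma 1 and (8) give
$$\|J_s\|_{\rm HS}^2\le CN,\qquad\|J_s-J\|^2_{\rm HS}\le\frac{C\omega N}{d^2},\qquad \tau^2|J_s^*\varepsilon|^2\le C\omega TN\tau .\tag{9}$$
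Let $e_s=g_s-g_0-J\Delta_s$. Along the segment from $\theta_0$ to $\theta_s$, the function $F$ is piecewise polynomial, with derivative $J(\cdot)\Delta_s$ almost everywhere. Lemma 1(d) applies on the whole segment, so
$$\|e_s\|^2\le C\omega N|\Delta_s|^2/d^2\qquad(s<\sigma).\tag{10}$$

**Step 1: displacement.** For $s<\sigma$,
$$\Delta_{s+1}-\Delta_s=-\eta J_s^*g_s+\eta J_s^*\varepsilon+\chi_s+\zeta_s .$$
Apply Cauchy–Schwarz to the sums of the drift terms, and orthogonality of martingale increments to the rest. With (7) and (9), this gives, for every $s\le\ell$,
$$\mathbb E|\Delta_{s\wedge\sigma}|^2\le C\big(N\tau Q+TN\tau+\omega M\big)\le CdM .\tag{11}$$

**Step 2: comparison with a linear system.** Let $\zeta_s^\circ=\frac\eta k\sum_{i\in B_s}\xi_{s,i}\nabla f(\theta_0,x_i)$. These vectors are i.i.d. and centered, with covariance $\eta TJ^*J$. Starting from $D_0=Y_0=0$, define for all $s<\ell$
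$$D_{s+1}=D_s-\eta J^*(g_0+JD_s),\qquad Y_{s+1}=Y_s-\eta J^*JY_s+\zeta_s^\circ .$$
The sequence $D_s$ is deterministic. For $s<\sigma$, the error $X_s=\Delta_s-D_s-Y_s$ satisfies
$$X_{s+1}=X_s-\eta J^*(JX_s+e_s)-\eta q_s+(\zeta_s-\zeta_s^\circ)+\chi_s,\qquad q_s=(J_s-J)^*g_s-J_s^*\varepsilon .$$
Since $\eta\kappa_1\le\eta R^2\le1$, all $X$ and $e$ satisfy
$$|X-\eta J^*(JX+e)|^2\le|X|^2-2\eta\langle JX,JX+e\rangle+\eta\|JX+e\|^2=|X|^2-\eta\|JX\|^2+\eta\|e\|^2 .$$
By Young's inequality, on $\{s<\sigma\}$,
$$\mathbb E_s|X_{s+1}|^2\le\Big(1+\frac1\ell\Big)\big(|X_s|^2-\eta\|JX_s\|^2+\eta\|e_s\|^2\big)+2\tau\eta|q_s|^2+\eta T\|J_s-J\|^2_{\rm HS}+\mathbb E_s|\chi_s|^2 .$$
Multiply by $(1+1/\ell)^{-s-1}$, sum over $s<\sigma$, and take expectations. This gives
$$\mathbb E\sum_{s<\sigma}\eta\|JX_s\|^2\le3\,\mathbb E\sum_{s<\sigma}\Big(\eta\|e_s\|^2+2\tau\eta|q_s|^2+\eta T\|J_s-J\|_{\rm HS}^2+|\chi_s|^2\Big).$$
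By (10) and (11), the first term on the right contributes at most $C\omega N\tau d^{-2}\cdot dM\le C\omega M$. By (7) and (9), so does each of the others.

Put $Z_s=JY_s$ and $u_s=JX_s+e_s$. We have shown that, for $s<\sigma$,
$$g_s=(g_0+JD_s)+Z_s+u_s,\qquad\text{with}\qquad\mathbb E\sum_{s<\sigma}\eta\|u_s\|^2\le C\omega M .\tag{12}$$

**Step 3: moments of $Z_s$.** Diagonalizing $J^*J$ gives
$$\mathbb E\|Z_s\|^2=T\sum_i\kappa_i\,\frac{1-(1-\eta\kappa_i)^{2s}}{2-\eta\kappa_i}\le CTN .$$
Keep the first $d+1$ terms. Use $\eta\kappa_i\sum_{s\ge0}(1-\eta\kappa_i)^{2s}\le1$, Lemma 1(c), and $d+1\le\gamma N\tau/4$. Then
$$\sum_{s<\ell}\eta\,\mathbb E\|Z_s\|^2\ge\frac T2\sum_{i\le d+1}(\kappa_i\tau-1)\ge\frac{T\tau}4\Big(H+\frac{\gamma N}2\Big).\tag{13}$$

For the fourth moment, write $Z_s=\sum_{l<s}U_l$ with the independent terms $U_l=J(I-\eta J^*J)^{s-1-l}\zeta_l^\circ$. Given $B_l$, the vector $U_l$ is a sum of $k$ independent centered vectors. Its conditional second moment $m_l$ is at most $\eta T\kappa_1R^2\le CTN$. By (4) and A3, its conditional fourth moment is at most $(3+\Lambda)m_l^2\le CTNm_l$. A second application of (4) gives
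$$\mathbb E\|Z_s\|^4\le C(TN)^2 .$$

**Step 4: the effect of stopping.** Let $\pi=\mathbb P(\sigma<\ell)$. Fix $s<\ell$ and a deterministic vector $z$, and let $A=\{s<\sigma\}$, so that $\mathbb P(A^c)\le\pi$.

Suppose that $\pi\le1/2$. Minimizing over $z$, and then using $\mathbb E[Z_s1_A]=-\mathbb E[Z_s1_{A^c}]$ and Cauchy–Schwarz, we get
$$\begin{aligned}\mathbb E\big[\|z+Z_s\|^21_A\big]&\ge\mathbb E\big[\|Z_s\|^21_A\big]-\frac{\|\mathbb E[Z_s1_A]\|^2}{\mathbb P(A)}\\&\ge\mathbb E\|Z_s\|^2-2\,\mathbb E\big[\|Z_s\|^21_{A^c}\big]\ \ge\ \mathbb E\|Z_s\|^2-C\sqrt\pi\,TN .\end{aligned}$$
The resulting inequality also holds when $\pi>1/2$, because its right side is then negative for large $C$.

Now use $\|v+u\|^2\ge(1-\sqrt\omega)\|v\|^2-\|u\|^2/\sqrt\omega$ in (12), together with (13), $H\le CN$ and $\sqrt\pi\le\sqrt\omega+\pi/\sqrt\omega$. We obtain
$$4Q\ge T\tau(H+\gamma N/2)-C\sqrt\omega\,M-C\pi TN\tau/\sqrt\omega .$$
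By (11) and Markov's inequality, $\pi\le Cd^6M/(\omega^2N)+\pi_R$. Moreover, $TN\tau\le CTd$ and $d^7T/\omega^3\le N\le R^2$. Therefore $\pi TN\tau\le C\omega(M+R^2\pi_R)$, which completes the proof. $\square$

### B.4 Proof of Lemma 4

A halving lowers $V$ by $\frac34V(\tilde\theta)\ge\frac34\cdot\frac78R^2\ge R^2/2$.

Suppose that $N\ge N_*$. Since $\sqrt H$ is a norm of $J$ equivalent to the Hilbert–Schmidt norm, (9) gives $H(\theta_s)\le H+C\sqrt\omega N$ for $s<\sigma$. Summing (3) over the block yields
$$\mathbb EV(\theta_\sigma)+\frac{R^2}2\pi_R-V(\theta_0)\le-4Q+T\tau H+C\sqrt\omega M-4\,\mathbb E\sum_{s<\sigma}\eta\langle g_s,h\rangle .$$
Because $H\le CN$, there is $c_1=c_1(\Lambda)\in(0,1)$ with $c_1(H+\gamma N/2)\le\gamma N/4$. Apply Lemma 3 to the portion $4(1-c_1)Q$ of $4Q$. This gives
$$-4Q+T\tau H\le-4c_1Q-\frac\gamma4TN\tau+C\sqrt\omega\,(M+R^2\pi_R).$$
Fix $\omega$ so small that the terms containing $\sqrt\omega$ add up to at most $\frac12\min\{4c_1,\gamma/4\}M+R^2\pi_R/4$. The claim follows. From here on, constants may depend on this $\omega$.

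If $N<N_*$, the claim follows directly from (3), because $H\le CN$ and $TN\le TN_*=d^9\lambda^2/\omega^3$. $\square$

### B.5 Proofs of Theorem 1, Theorem 2 and Lemma 5

Every block has $T\tau\le1$, so its planned length is at most $\ell_*=\lfloor1/(\eta T)\rfloor$. Fix $t$, and let $\vartheta$ be the first block boundary, counting time $0$, that is at least $t-\ell_*$. This is a stopping time with $t-\ell_*\le\vartheta\le t$.

**The moment bound.** Take $h=y$ in Lemma 4. We have
$$-c\|g\|^2-4\langle g,y\rangle\le C,\qquad d^9\lambda^2\le1,\qquad TN\ge\lambda V/4 .$$
Hence, with $\rho=c\lambda\le T$, every block satisfies
$$\mathbb EV(\theta_\sigma)\le(1-\rho\tau)V(\theta_0)+C\,\mathbb E[\eta\sigma].$$
Since $\eta\sigma\le\tau$, $\rho\tau\le1$ and $e^z(1-z)\le1$, it follows that
$$\mathbb E\big[e^{\rho\eta\sigma}V(\theta_\sigma)\big]\le V(\theta_0)+C\,\mathbb E[\eta\sigma].$$
Now let $\theta_0$ again denote the start of the run. Chaining the blocks up to $\vartheta$ gives
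$$\mathbb E\big[e^{\rho\eta\vartheta}V(\theta_\vartheta)\big]\le V(\theta_0)+C\sum_{s<t}\eta e^{\rho\eta s}\le V(\theta_0)+\frac{Ce^{\rho\eta t}}\rho .$$
As $\rho\eta\vartheta\ge\rho\eta t-1$, we get $\mathbb EV(\theta_\vartheta)\le C(e^{-\rho\eta t}|\theta_0|^2+1/\lambda)$.

For the remaining steps, (3) gives $\mathbb E_sV(\theta_{s+1})\le(1+C\eta T)V(\theta_s)+C\eta$. There are at most $1/(\eta T)$ of these steps, so $\mathbb EV(\theta_t)\le C\,\mathbb EV(\theta_\vartheta)+C/T$. This proves the first bound of Theorem 1. With Lemma 1(a), it also proves Theorem 2.

**Lemma 5.** Within a block, $\lambda|\theta_s|^2\le8TN$ for $s<\sigma$. Hence
$$M\ge\frac18\,\mathbb E\sum_{s<\sigma}\eta\big(\|g_s\|^2+\lambda|\theta_s|^2\big).$$
Sum Lemma 4 over the blocks up to $\vartheta$. By (3), each step between $\vartheta$ and $t$ satisfies the same inequality with an additional term $C\eta T|\theta_s|^2$. These additional terms have total expectation at most
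$$C\sup_s\mathbb E|\theta_s|^2\le C(|\theta_0|^2+1/\lambda).$$
Dropping $\mathbb EV(\theta_t)\ge0$ proves Lemma 5.

**The number of halvings.** Take $h=y$ in Lemma 5, and absorb $\langle r_s,y\rangle$ by Young's inequality. This gives
$$\sum_{s<t}\eta\,\mathbb E\|r_s\|^2+R^2\,\mathbb E\nu_t\le C\big(\eta t+|\theta_0|^2+1/\lambda\big),\tag{14}$$
which contains the second bound of Theorem 1. $\square$

### B.6 Proof of Lemma 6

Fix a unit $j$ and a sign in (2), and let $z_s=\mp\eta v_j$ at step $s$. Then $|z_s|\le1/2$. By Jensen's inequality and Lemma 1(c),
$$\mathbb E_sz_s=\mp\eta\big\langle r_s,\varphi(\hat w_j(s)\cdot x)\big\rangle,\qquad\mathbb E_sz_s^2\le\eta^2\|r_s\|^2+C\eta\lambda .$$
Iterating (2) and accounting for the halvings gives
$$2R\ge|w_j(t)|\pm a_j(t)\ge\iota\,2^{-\nu_t}\prod_{s<t}(1+z_s).$$
For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Therefore
$$W_j^\pm=\prod_{s<t}\frac{\exp(\mathbb E_sz_s-2\,\mathbb E_sz_s^2)}{1+z_s}$$
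is the terminal value of a non-negative supermartingale started at $1$. Taking logarithms and combining the last three displays,
$$\sum_{s<t}\mathbb E_sz_s\le\log W_j^\pm+\log\frac{2R}\iota+\nu_t+2\eta^2\sum_{s<t}\|r_s\|^2+C\lambda\eta t .$$

Take the maximum over $j$ and the sign, and then the expectation. By Jensen's inequality and $m\iota^2\le R^2$,
$$\mathbb E\max_{j,\pm}\log W_j^\pm\le\log(2m)\le2\log(2R/\iota).$$
For $t\ge t_*$ we have $\log(2R/\iota)\le\lambda\eta t$, and the right side of (14) is at most $C\eta t$. Since $R^{-2}\le\lambda$ and $\eta\le\lambda$, each term has expectation at most $C\lambda\eta t$. Dividing by $\eta t$ proves the lemma. $\square$

### B.7 Proofs of Theorem 3 and Corollary 1

By Lemma 1(b), $h=f^*$ is admissible. Let $a'$ attain the minimum in $\mathcal A_t(K)$, and put $\Phi_s=\sum_ja_j'\varphi(\hat w_j(s)\cdot x)$. Let $c$ be the constant in Lemma 5. Since $g_s=r_s+\varepsilon$, Young's inequality and (8) give
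$$\begin{aligned}-4\langle g_s,f^*\rangle&=-4\langle g_s,f^*-\Phi_s\rangle-4\langle r_s,\Phi_s\rangle-4\langle\varepsilon,\Phi_s\rangle\\&\le\frac c2\|g_s\|^2+C\|f^*-\Phi_s\|^2-4\langle r_s,\Phi_s\rangle+4K\lambda .\end{aligned}$$
The vector $a'$ does not depend on $s$ and satisfies $|a'|_1\le K$. Lemma 6 therefore gives
$$\mathbb E\Big|\frac1t\sum_{s<t}\langle r_s,\Phi_s\rangle\Big|\le CK\lambda .$$
Insert these bounds into Lemma 5, divide by $\eta t$, and use $t\ge t_*$. We obtain
$$\frac1t\sum_{s<t}\mathbb E\big(\|F(\theta_s)-f^*\|^2+\lambda|\theta_s|^2\big)\le C\big(\mathbb E\mathcal A_t(K)+\lambda(1+K)+d^9\lambda^2\big).$$
By Lemma 1(a), $\mathcal E(\theta)\le\|F(\theta)-f^*\|^2+C\lambda(|\theta|^2+1)$. This proves Theorem 3.

For Corollary 1, move the mass of $\mu$ to the nearest anchored directions. The resulting readout has $\ell_1$ norm at most $K$ and uniform error at most $K\lambda$. Hence $\mathcal A_t(K)\le K^2\lambda^2$. If $K\lambda\le1$, the claim follows from Theorem 3. Otherwise it follows from $\mathcal E\le4$. $\square$

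### B.8 Proof of Proposition 1

(i) By A1, the inputs are almost surely non-zero and pairwise non-parallel. Suppose that $\sum_iq_i\varphi(w\cdot x_i)=0$ for all $w$. At a generic point of the hyperplane $x_i^\perp$, the gradient in $w$ jumps by $(1-b)q_ix_i$, so $q_i=0$. The vectors $(\varphi(w\cdot x_i))_i$ therefore span $\mathbb R^n$, and $n$ units interpolate the labels.

Rescale these units so that they are balanced, and give the other units $a_j=0$ and $w_j\ne0$. Every sample gradient of the loss vanishes at this point, so SGD does not move. Its training loss is $0$. Its population loss is at least $1/2$, because $y$ is an independent uniform sign.

(ii) Expanding the square and using homogeneity,
$$\mathbb E_s|\theta_{s+1}|^2\ge|\theta_s|^2-4\eta\langle r_s,F(\theta_s)\rangle+\eta T_{\rm iso}\,m(d+1).$$
Moreover, $4\langle r,F\rangle=4\|r\|^2+4\langle r,y\rangle\le6\|r\|^2+2$. Summing over $s<t$ proves the claim. $\square$
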